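# Exact Inference in Time Near-Linear in the Number of Labels, for Bounded Tree-Width, Semiconcave Potentials and Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The junction-tree algorithm solves the MAP inference problem in $O(mn^{w+1})$ time for a model with $m$ variables, $n$ labels per variable and tree-width $w$. Fast min-sum products lower the exponent, but a method that writes out its messages cannot get below $n^w$. We show that the exponent of $n$ is 1, for every fixed tree-width, under three assumptions. The labels are polynomially separated points of $[0,1]^d$, with $d$ fixed. The interactions are Lipschitz and semiconcave with constant $L$. Each data term, otherwise arbitrary, includes an independent Gaussian or uniform linear term of magnitude $\sigma\le L$. Our algorithm is always exact and runs in $O(mk(n+k^w)\log(mnL/\sigma))$ expected time, where $k=(mL/\sigma)^{d/2}$. The exponent of $L/\sigma$ is optimal among algorithms that access the potentials by evaluating them. For chain-like models with bounded second derivatives and fixed $L/\sigma$, a variant finds the optimum with high probability in expected time near-linear in $mn$.

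## 1 Introduction

In many graphical models a label is a location, a displacement or a signal value. The number of labels $n$ is then large, and the factor $n^{w+1}$ in the cost of exact inference is an obstacle even for tree-width $w=2$.

Felzenszwalb and McAuley [14] approached this problem through the min-sum product (MSP) of $n\times n$ matrices. They gave an algorithm with $O(n^2\log n)$ expected running time for matrices with independent uniform entries. They observed similar speedups on structured inputs from computer vision, and asked for running time bounds that hold for more general inputs. Two difficulties remain. The potentials in applications are far from having independent entries. Moreover, even a perfect MSP algorithm has to produce messages with $n^w$ entries.

We address both difficulties for models whose labels are points in a space of fixed dimension $d$. The potentials are deterministic. They must be Lipschitz and semiconcave with some constant $L$, a class that includes smooth functions and truncated quadratics. The data terms are arbitrary tables. The only randomness is a linear function of magnitude $\sigma$ in each data term, which amounts to $d$ random numbers per variable. Gaussian measurement noise produces exactly such a term.

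Our main result (Theorem 2) is that $n$ can then be replaced by

$$k=(mL/\sigma)^{d/2}$$

in the junction-tree bound, apart from an additive term $mkn$ and a logarithmic factor. With the other parameters fixed and labels on a grid, exact inference takes $O(n\log n)$ expected time for every tree-width. We also prove four related results.

- For $w\ge2$, complete messages can be computed in $O((L/\sigma)^{d/2})$ expected time per entry, up to a logarithmic factor (Theorem 3). For grid labels and fixed $L/\sigma$ this gives $O(mn^2\log n)$ for every graph of tree-width 2.
- For chain-like models with bounded second derivatives, the time is near-linear in both $m$ and $n$ (Theorem 4). This variant has a small failure probability and a constant that is exponential in $L/\sigma$.
- For continuous labels and semiconcave energies, a global minimum can be found to within $\eta$ in expected time logarithmic in $1/\eta$ (Theorem 5).
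- The dependence on $L/\sigma$ in the main result cannot be improved when potentials are accessed by evaluation (Theorem 6).

### 1.1 Related Work

The closest results are [14] and the work of McAuley and Caetano [15], who assume independent order statistics. In the worst case, Alman and Vassilevska Williams [3] recently gave the first truly subcubic algorithm for MSP. Distance transforms [12] and totally monotone matrix searching [2] compute a message in linear time for special potentials. All of these methods write out complete messages.

Our algorithm is a form of coarse-to-fine dynamic programming, as introduced by Raphael [19] and developed in [13]. That work does not give a bound better than ordinary dynamic programming. For smooth objectives with a nondegenerate minimum, branch and bound with second-order bounds keeps few boxes at each scale [9]. Arbitrary data terms are not smooth, so we have to group labels in a different way. For continuous problems of bounded tree-width, the worst-case method of Bienstock and Muñoz [6], which also allows constraints, is polynomial in $1/\eta$.

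Random linear perturbations are standard in smoothed analysis, and our bound on the number of rounds is the winner-gap argument of Beier and Vöcking [5]. Several geometric tools are also borrowed. The distance we put on labels is an instance of Thompson's metric [20], and nets in closely related metrics are used to approximate convex bodies [1]. The exponent $d/2$ is the one in Dudley's approximation theorem [10]. Our packing arguments use Minty's change of variables [18], which McCann, Pass and Warren [16] applied to optimal transport. Section 3.4 uses the paraboloid argument behind Jensen's lemma [8]. The coalescence of minimizers proved there has an analogue for randomly forced Lagrangians [11].

## 2 MAP Inference with Semiconcave Potentials

Variable $i$ takes values in a set $X_i\subset[0,1]^d$ of at most $n$ labels. Distinct labels in $X_i$ are at $\ell_\infty$ distance at least $\gamma$, where $0<\gamma\le1$. For a grid we can take $\gamma=n^{-1/d}$. We want to minimize

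$$E(x)=F(x)+\sum_{i=1}^m\big(u_i(x_i)+\langle b_i,x_i\rangle\big),\qquad F(x)=\sum_C\Phi_C(x_C).\tag{1}$$

Here $C$ ranges over the $O(m)$ cliques of a given junction tree, each with at most $w+1$ variables. By duplicating cliques we can assume that the tree has degree at most 3. We write $E^*$ for the minimum energy.

The functions $u_i$ are arbitrary. We assume that for every labeling $x$ there is a vector $g$ with $\|g\|_\infty\le L$ such that

$$F(y)\le F(x)+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2\quad\text{for all labelings }y.\tag{2}$$

For example, suppose each potential is a minimum of functions whose first and second partial derivatives are bounded by $L_0$. If each variable occurs in at most $\Delta$ potentials, then (2) holds with $L=O(\Delta L_0)$.

The vectors $b_i$ are drawn independently after $F$ and the $u_i$ are fixed. They are either $N(0,\sigma^2I)$ or uniform on $[0,\sigma]^d$, where $0<\sigma\le L$. The algorithm is given $L$, $\sigma$, $\gamma$ and the tables $u_i+\langle b_i,\cdot\rangle$. It does not need to know $b_i$ separately.

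Real arithmetic and evaluation of a potential take unit time. Hidden constants depend only on $d$ and $w$. We set

$$k=(mL/\sigma)^{d/2},\qquad \Lambda=\log_2\frac{2mnL}{\sigma\gamma}.$$

We first move the quadratic term of (2) into the data terms. Let

$$v_i(p)=u_i(p)+\langle b_i,p\rangle+\tfrac L2\|p\|^2,\qquad\Omega=[-2L,2L]^d.$$

We think of $g\in\Omega$ as the force that the rest of the model exerts on a variable. The *regret* of a label $p\in X_i$ under this force is

$$\delta_p(g)=\max_{q\in X_i}\big(v_i(p)-v_i(q)+\langle g,p-q\rangle\big).$$

The function $\delta_p$ is convex and non-negative, and $\delta_q-\delta_p$ is affine with slope $q-p$. In particular,

$$\langle g-g',q-p\rangle=\delta_q(g)-\delta_p(g)+\delta_p(g')-\delta_q(g').\tag{3}$$

Let $x^*$ be optimal, take $g$ from (2) at $x^*$, and put $g^*=g-Lx^*\in\Omega^m$. Expanding the square in (2) gives

$$E(y)-E^*\le\sum_i\big(\delta_{y_i}(g_i^*)-\delta_{x_i^*}(g_i^*)\big).$$

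Changing one $x_i^*$ to a label of regret zero cannot lower the energy. Therefore

$$\delta_{x_i^*}(g_i^*)=0\ \text{ for all }i,\qquad E(y)\le E^*+\sum_i\delta_{y_i}(g_i^*)\ \text{ for all }y.\tag{4}$$

We do not know $g^*$, so we group labels that have similar regret under every force. For a scale $\epsilon>0$, define the metric

$$D_\epsilon(p,q)=\max_{g\in\Omega}\left|\ln\frac{\delta_p(g)+\epsilon}{\delta_q(g)+\epsilon}\right|.$$

Note that $D_{\epsilon/2}\le D_\epsilon+\ln2$. A label $p$ is *$\epsilon$-viable* if $\delta_p(g)\le\epsilon$ for some $g\in\Omega$. Fix $s=\ln(1+2^{-d-2})$. An *$\epsilon$-packing* is a set of $\epsilon$-viable labels whose pairwise distances in $D_\epsilon$ are at least $s$.

## 3 The Algorithm

Algorithm 1 keeps a set $Y_i$ of live labels for each variable. The set is partitioned into groups, and one member of each group is its center. For each clique the algorithm keeps a list $T_C$ of tuples of groups. A labeling is *listed* if, on every clique, it consists of the centers of a tuple in $T_C$.

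To form groups we use Lemma 2 below. Given $p$ and $\epsilon$, it takes $O(n)$ time to decide whether $p$ is $\epsilon$-viable and to find a set $N(p)$ with

$$\{q:D_\epsilon(p,q)<s\}\subseteq N(p)\subseteq\{q:D_\epsilon(p,q)\le\ln2\}.\tag{5}$$

Regrets always refer to the full set $X_i$. The number of rounds is $J=\lceil\log_2(8dm^2n^{w+3}L/(\sigma\gamma))\rceil$, which is $O(\Lambda)$.

**Algorithm 1** Find a labeling that minimizes $E$

```
 1: ε := 4dL
 2: Y_i := {p : v_i(p) ≤ min v_i + 2dL}, as one group with any center
 3: T_C := the only tuple of groups
 4: repeat J times
 5:     ε := ε/2
 6:     while some Y_i has a label p that is not in a new group do
 7:         form a new group with center p from all such labels in N(p)
 8:     remove from Y_i the new groups whose centers are not ε-viable
 9:     T_C := all tuples of remaining new groups that intersect,
               in every coordinate, a single tuple of the old T_C
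10:     compute the least energy Ê of a listed labeling and, for each
               tuple, the least energy of a listed labeling that uses it
11:     delete the tuples for which this energy exceeds Ê + mε
12:     remove from Y_i the groups that occur in no tuple
13:     if every Y_i has one label then return that labeling
14: return the result of the ordinary junction-tree algorithm
```

**Theorem 1** *If $F$ satisfies (2), then Algorithm 1 returns a minimizer of $E$, whatever the values of the $b_i$. The centers of every tuple that survives line 11 extend to a labeling of energy at most $E^*+2m\epsilon$.*

*Proof:* Fix an optimal $x^*$. We show that each $x_i^*$ stays in $Y_i$, and that the tuple of groups containing $x_C^*$ stays in $T_C$. This holds initially, by (4) and the bound $|\langle g,p-q\rangle|\le2dL$ for $g\in\Omega$.

In a given round, let $y_i$ be the center of the new group containing $x_i^*$. By (4) and (5),

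$$\delta_{y_i}(g_i^*)+\epsilon\le2\big(\delta_{x_i^*}(g_i^*)+\epsilon\big)=2\epsilon.$$

Thus $y_i$ is $\epsilon$-viable, and $y$ is listed after line 9. By (4) we have $E^*\le\hat E\le E(y)\le E^*+m\epsilon$. So the tuples used by $y$ survive, and the threshold in line 11 is at most $E^*+2m\epsilon$. □

**Theorem 2** *Under the assumptions of Section 2, Algorithm 1 runs in $O(mk(n+k^w)\Lambda)$ expected time.*

*Proof:* Every member of a group is within distance $\ln2$ of its center, at the scale at which the group was formed. This includes the initial groups, whose members have regret at most $4dL$. Hence, if an old group intersects a new one, their centers are within $3\ln2$ at the new scale. New centers are at least $s$ apart by (5). By Lemma 1, each old group intersects $O(1)$ new groups.

It follows that lines 6–8 take $O(n)$ time per old group, and that line 9 produces $O(1)$ tuples per old tuple. Line 10 consists of two passes of min-sum message passing over the lists. We can remove duplicates and match tuples of adjacent cliques by radix sort. So a round takes $O(n)$ time per old group, $O(1)$ time per old tuple, and $O(mn)$ additional time.

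After line 8 the centers for each variable form an $\epsilon$-packing. Apply Lemma 5 with $t=2m\epsilon$. By Theorem 1, the expected number of survivors of a round is $O(k)$ groups per variable and $O(k^{w+1})$ tuples per clique. Each round therefore takes $O(mkn+mk^{w+1})$ expected time.

It remains to account for line 14. Let $\Gamma$ be the difference between the energies of the two best labelings. Suppose that $\Gamma>2m\epsilon$. Then only one group survives for variable $i$, and its center is $x_i^*$. By (4) and (5), replacing $x_i^*$ by another member of this group would raise the energy by at most $\epsilon$. So the group has no other member, and the algorithm stops at line 13.

If $\Gamma\le\eta$, there are a variable $i$ and labels $p\ne q$ such that the least energies subject to $x_i=p$ and to $x_i=q$ differ by at most $\eta$. This difference is $\langle b_i,p-q\rangle$ plus a quantity independent of $b_i$, so its density is at most $1/(\sigma\gamma)$. A union bound gives $\Pr(\Gamma\le\eta)\le mn^2\eta/(\sigma\gamma)$. By the choice of $J$, line 14 is reached with probability at most $n^{-w-1}$. It contributes $O(m)$ to the expected time. □

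### 3.1 The Geometry of Labels

The lemmas in this section concern a single variable. Lemmas 1, 3 and 4 hold for any function $v$ and any cube $\Omega$.

For a label $o$, define a norm on the $(d+1)$-dimensional space of affine functions by

$$\|a\|_o=\max_{g\in\Omega}\frac{|a(g)|}{\delta_o(g)+\epsilon}.$$

**Lemma 1** *For fixed $r,r'>0$, a $D_\epsilon$-ball of radius $r$ contains $O(1)$ labels at pairwise distance at least $r'$.*

*Proof:* Let $o$ be the center of the ball, and put $a_p=\delta_p-\delta_o$. For $p$ in the ball, $\delta_p+\epsilon$ is within a factor $e^r$ of $\delta_o+\epsilon$. Hence $\|a_p\|_o\le e^r$. For $p$ and $q$ in the ball, the inequality $|\ln A-\ln B|\le|A-B|/\min(A,B)$ gives $D_\epsilon(p,q)\le e^r\|a_p-a_q\|_o$. Comparing volumes in this norm bounds the number of labels by $(1+2e^{2r}/r')^{d+1}$. □

**Lemma 2** *Given $p$ and $\epsilon$, we can decide whether $p$ is $\epsilon$-viable and compute a set $N(p)$ satisfying (5) in $O(n)$ time.*

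*Proof:* A linear program with $O(n)$ constraints and a fixed number of variables can be solved in $O(n)$ time [17]. Minimizing $\delta_p$ over $\Omega$ is such a program, so viability can be decided in this time.

Consider the full-dimensional polytope

$$H=\{(\lambda,\lambda g):g\in\Omega,\ 0\le\lambda\le1/(\delta_p(g)+\epsilon)\}.$$

In coordinates $(\lambda,y)$ it is given by $\|y\|_\infty\le2L\lambda$ and the constraints $\lambda(v(p)-v(q)+\epsilon)+\langle y,p-q\rangle\le1$, one for each label $q$. If we identify an affine function $a$ with its coefficient vector, then $\|a\|_p=\max_{z\in H}|\langle a,z\rangle|$.

We construct an approximate barycentric spanner of $H$, as in [4]. For $j=1,\dots,d+1$, take a nonzero linear function $f_j$ that vanishes on $z_1,\dots,z_{j-1}$, and let $z_j$ maximize $|f_j|$ over $H$. The $z_j$ form a basis. If $z=\sum_j\alpha_jz_j$ lies in $H$, applying $f_j$ shows that $|\alpha_j|\le1+\sum_{l>j}|\alpha_l|$. Hence $\sum_j|\alpha_j|\le2^{d+1}$. So $M(a)=\max_j|\langle a,z_j\rangle|$ satisfies

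$$M(a)\le\|a\|_p\le2^{d+1}M(a).$$

Let $N(p)$ consist of the labels $q$ with $M(\delta_q-\delta_p)\le2^{-d-2}$. The coefficient vector is $(v(q)-v(p),q-p)$, so each test takes constant time. If $q$ passes, then $\|\delta_q-\delta_p\|_p\le1/2$, and so $D_\epsilon(p,q)\le\ln2$. If $D_\epsilon(p,q)<s$, then $\|\delta_q-\delta_p\|_p\le e^s-1=2^{-d-2}$, and so $q$ passes. □

The next lemma says that one well-chosen force detects every label that is much worse than $p$ somewhere in $\Omega$.

**Lemma 3** *Every $\epsilon$-viable label $p$ has a force $c_p\in\Omega$ with $\delta_p(c_p)\le2\epsilon$ such that, for all labels $q$ and all $g\in\Omega$,*

$$\frac{\delta_q(g)+\epsilon}{\delta_p(g)+\epsilon}\le1+(d+1)\Big(2+\frac{\delta_q(c_p)}{\epsilon}\Big).$$

*Proof:* Choose $g_0\in\Omega$ with $\delta_p(g_0)\le\epsilon$. The set $K=\{g\in\Omega:\delta_p(g)\le2\epsilon\}$ is convex and has nonempty interior. Let $c_p$ be its centroid.

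The affine function $a=\delta_q-\delta_p+2\epsilon$ is non-negative on $K$. A standard property of the centroid is that $c_p-(g-c_p)/d\in K$ whenever $g\in K$. Hence $a\le(d+1)a(c_p)$ on $K$.

Now take any $g\in\Omega$, and let $\lambda=\epsilon/(\delta_p(g)+\epsilon)$. By convexity of $\delta_p$, the point $g'=(1-\lambda)g_0+\lambda g$ lies in $K$. Since $a(g_0)\ge0$,

$$\lambda a(g)\le a(g')\le(d+1)(\delta_q(c_p)+2\epsilon).$$

The claim follows because $\delta_q(g)+\epsilon\le\delta_p(g)+a(g)$. □

**Lemma 4** *If $\tau\ge\epsilon$, an $\epsilon$-packing has $O((\tau/\epsilon)^{d/2})$ members in any $D_\tau$-ball of radius 1.*

*Proof:* Among these members choose a maximal set $P$ whose pairwise $D_\epsilon$-distances exceed $\ln(7d+8)$. By Lemma 1 it suffices to bound $|P|$. Take the forces $c_p$ of Lemma 3 at scale $\epsilon$. For distinct $p,q\in P$ we have

$$\langle c_p-c_q,q-p\rangle>\epsilon.\tag{6}$$

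Otherwise (3) would give $\delta_q(c_p)+\delta_p(c_q)\le5\epsilon$, and Lemma 3 would give $D_\epsilon(p,q)\le\ln(7d+8)$.

For all $p,q\in P$ we have $D_\tau(p,q)\le2$, and so $\delta_q(c_p)\le(3e^2-1)\tau\le22\tau$. Fix $o\in P$. By (3), $|\langle c_p-c_o,q-o\rangle|\le44\tau$ for all $p,q\in P$.

Among the vectors $c_p-c_o$, choose a basis $h_1,\dots,h_{d'}$ of their span that has maximum volume. Then $c_p-c_o=\sum_j\alpha_{pj}h_j$ with $|\alpha_{pj}|\le1$. Put $\beta_{pj}=\langle h_j,o-p\rangle/\tau$, so that $|\beta_{pj}|\le44$. Inequality (6) now reads $\langle\alpha_p-\alpha_q,\beta_p-\beta_q\rangle>\epsilon/\tau$. Therefore

$$\|(\alpha_p+\beta_p)-(\alpha_q+\beta_q)\|^2>4\epsilon/\tau.$$

The points $\alpha_p+\beta_p$ lie in $[-45,45]^{d'}$ with $d'\le d$, so there are $O((\tau/\epsilon)^{d/2})$ of them. □

### 3.2 Counting Near-Optimal Tuples

The centers chosen by the algorithm depend on the noise. We therefore bound all packings at once.

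**Lemma 5** *Fix a set $C$ of $j\le w+1$ variables and numbers $t\ge\epsilon>0$. Let $Z$ be the maximum, over all $\epsilon$-packings $P_i\subseteq X_i$, of the number of tuples in $\prod_{i\in C}P_i$ that extend to a labeling of energy at most $E^*+t$. Then*

$$\mathbb E[Z]=O\left(\Big(\frac{tL}{\epsilon\sigma}\Big)^{jd/2}\right).$$

*Proof:* Condition on the noise outside $C$, and write $b$ for $(b_i)_{i\in C}$. It suffices to treat $b$ uniform on an arbitrary cube of side $\sigma$. Indeed, tile $\mathbb R^{jd}$ by such cubes and replace the Gaussian density on each by its maximum there. This bounds the Gaussian by a combination of uniform distributions with total weight $O(1)$. By changing the $u_i$, we can also assume that the cube is $[0,\sigma]^{jd}$.

Next we remove the dependence of the metrics on $b$. Delete the term $\langle b_i,p\rangle$ from $v_i$, and replace $\Omega$ by $[-3L,3L]^d$. The old regret at $g$ equals the new regret at $g+b_i$, which is a point of the new cube. So every old $\epsilon$-packing is a new one. We use the new regrets and metrics for the rest of the proof.

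Let $\tau=tL/\sigma\ge\epsilon$. For each $i\in C$, fix a maximal set $O_i$ of $\tau$-viable labels whose pairwise $D_\tau$-distances exceed 1. Every $\epsilon$-viable label is within distance 1 of some member of $O_i$. For $o\in\prod_iO_i$, let $W_o$ be the set of $b\in[0,\sigma]^{jd}$ for which some labeling $x$ satisfies

$$E(x)\le E^*+t\quad\text{and}\quad D_\tau(x_i,o_i)\le1\ \text{ for all }i\in C.$$

By Lemma 4, $Z$ is at most $O((\tau/\epsilon)^{jd/2})$ times the number of sets $W_o$ that contain $b$. It remains to show that

$$\sum_o\operatorname{vol}(W_o)=O(\sigma^{jd}).\tag{7}$$

Let $c_o=(c_{o_i})_{i\in C}$ consist of the forces of Lemma 3 at scale $\tau$. The translates $W_o+(\sigma/L)c_o$ lie in $[-3\sigma,4\sigma]^{jd}$. We prove (7) by showing that each point belongs to $O(1)$ of these translates.

Suppose that $b+(\sigma/L)c_o=b'+(\sigma/L)c_{o'}$, where $b\in W_o$ and $b'\in W_{o'}$ are witnessed by labelings $x$ and $x'$. Under $b$, the energy of $x$ exceeds that of $x'$ by at most $t$. Under $b'$, the reverse holds. Adding these two inequalities cancels $F$ and the $u_i$, and leaves

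$$\langle b-b',x_C-x'_C\rangle\le2t.\tag{8}$$

Substituting for $b-b'$ gives $\sum_{i\in C}\langle c_{o_i}-c_{o_i'},x_i'-x_i\rangle\le2\tau$. By (3),

$$\sum_{i\in C}\big(\delta_{x_i'}(c_{o_i})+\delta_{x_i}(c_{o_i'})\big)\le2\tau+\sum_{i\in C}\big(\delta_{x_i}(c_{o_i})+\delta_{x_i'}(c_{o_i'})\big).$$

Each regret on the right is at most $3e\tau$, because $D_\tau(x_i,o_i)\le1$ and $D_\tau(x_i',o_i')\le1$. So each regret on the left is $O(\tau)$. Using the same two distance bounds again, $\delta_{o_i'}(c_{o_i})$ and $\delta_{o_i}(c_{o_i'})$ are $O(\tau)$.

Lemma 3 now gives $D_\tau(o_i,o_i')=O(1)$ for every $i\in C$. By Lemma 1, once $o$ is fixed there are $O(1)$ possibilities for $o'$. □

### 3.3 Min-Sum Products

Theorem 2 is polynomial in $m$. If we apply the same search to one variable at a time, we obtain complete messages and a bound that is linear in $m$.

**Theorem 3** *Suppose the assumptions of Section 2 hold and $w\ge2$. Variable elimination in an order of width $w$, including the computation of all its tables, can be carried out exactly in expected time*

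$$O\Big(mn^w(L/\sigma)^{d/2}\log\frac{2nL}{\sigma\gamma}\Big).$$

*Proof:* To eliminate variable $j$, we minimize $\Psi_z(p)+u_j(p)+\langle b_j,p\rangle$ over $p$ for each of the at most $n^w$ assignments $z$ to its remaining neighbors. Here $\Psi_z$ is the sum of the current potentials and tables that involve $j$. It does not depend on $b_j$.

Up to an additive constant, $\Psi_z(p)$ is the minimum over the eliminated variables of $F$ plus their data terms, with the other variables held fixed. Take a minimizer for $p$ and reuse it for any other label $q$. This shows that $\Psi_z$ satisfies (2). So each table entry is an instance of (1) with one variable.

We compute the groups for variable $j$ once. We do this by running lines 1–8 for the $J$ rounds of a one-variable instance, recording which groups of consecutive rounds intersect. This takes $O(n^2J)$ time.

For each $z$ we then run lines 9–11 on these groups, and stop when a single group with a single label is left. If this does not happen within $J$ rounds, we scan all labels. The proofs of Theorems 1 and 2 apply, and show that we evaluate $\Psi_z$ an expected $O((L/\sigma)^{d/2}J)$ times. Each potential or table is used in only one elimination, so the sums defining $\Psi_z$ have $O(m)$ terms in total over all $j$. □

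For a pairwise model with $w=2$, each elimination is an MSP in which both factors may be messages. With grid labels and fixed $L/\sigma$ it takes $O(n^2\log n)$ expected time.

### 3.4 Long Chains

We call a model *chain-like* if $F=\sum_i\Phi_i(x_i,\dots,x_{i+w})$ with $w\ge1$. A skip-chain model is chain-like with $w=2$. So is a cycle, if we order its variables $1,m,2,m-1,\dots$.

**Theorem 4** *Consider a chain-like model with labels, data terms and noise as in Section 2. Suppose each $\Phi_i$ is twice continuously differentiable on the unit cube, with first and second partial derivatives bounded by $L$. There is an algorithm with expected running time $2^{O(L/\sigma)}mn\Lambda^{O(1)}$ that returns the optimum with probability at least $1-1/(mn)$ over the noise.*

*Proof:* We show that the optimum can be assembled from the optima of short pieces. All optima below are unique almost surely.

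Given two labelings $x$ and $x'$, exchange their labels between two cuts of the chain that are at least $2w$ apart. Only potentials that cross a cut affect the sum of the two energies. By the bound on second derivatives, each cut changes this sum by at most $L'\sum_i\|x_i-x_i'\|^2$. Here $i$ ranges over the $2w$ variables around the cut, and $L'=O(L)$.

Divide the chain into *blocks* of $\ell$ variables, where $\ell=O(L/\sigma)$ is a multiple of $2w$ and is at least $32wL'/\sigma$. Put $p_0=10^{-\ell d}$, and let $h$ be the least integer above $\log_2(\ell d/\gamma^2)$. A *window* consists of $\lceil(4h+2)/p_0\rceil$ consecutive blocks.

For a given window, freeze all variables outside it at fixed default labels, and let $x$ be the resulting optimum. Call a block $B$ of the window *stiff* if

$$E(y)\ge E(x)+\tfrac\sigma4\|y_B-x_B\|^2$$

for all $y$ with the same frozen labels. This event depends only on the noise in the window.

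*Each block is stiff with probability at least $p_0$.* Condition on the noise outside $B$. Let $G(p)$ be the least energy of the frozen problem given labels $p$ on $B$, leaving out the term $\langle b_B,p\rangle$. For $b'\in[\sigma/2,\sigma]^{\ell d}$, let $p$ minimize $G(p)-\frac\sigma4\|p\|^2+\langle b',p\rangle$, and set $b=b'-\frac\sigma2p$. Then $b\in[0,\sigma]^{\ell d}$, and

$$G(q)+\langle b,q\rangle\ge G(p)+\langle b,p\rangle+\tfrac\sigma4\|q-p\|^2\quad\text{for all }q.$$

So $B$ is stiff when $b_B=b$, and $b$ determines $p$. The map $b'\mapsto b$ is therefore an injective piecewise translation, and its image has volume $(\sigma/2)^{\ell d}$. Both noise densities are at least $(5\sigma)^{-\ell d}$ on $[0,\sigma]^{\ell d}$, which proves the claim.

The fraction of stiff blocks in a window lies in $[0,1]$ and has mean at least $p_0$. Hence it is at least $p_0/2$ with probability at least $p_0/2$. In that case the window has stiff blocks $B_{-h},\dots,B_h$, in this order, and we call $B_0$ an *anchor*.

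*The optimal labels on an anchor do not depend on the labels outside the window.* Let $x'$ be optimal on the window given any labels outside it, and put $\Delta_B=\|x_B-x'_B\|^2$. Suppose a stiff block $B$ lies between blocks $A$ and $A'$ of the window.

Split $A$ into runs of $2w$ variables, and cut in the middle of the run that contributes least to $\Delta_A$. Do the same in $A'$. Exchanging labels between these cuts cannot lower the energy of $x'$. It raises the energy of $x$ by at least $\sigma\Delta_B/4$. Thus

$$\tfrac\sigma4\Delta_B\le\tfrac{2wL'}{\ell}(\Delta_A+\Delta_{A'}),$$

and so $\Delta_B\le\frac12\max(\Delta_A,\Delta_{A'})$. Applying this $h$ times, moving inward from $B_{\pm h}$, gives $\Delta_{B_0}\le2^{-h}\ell d<\gamma^2$. Hence $x'=x$ on $B_0$.

Now divide the chain into *segments*, each with $\Theta(\log(2mn)/p_0)$ disjoint windows. The last segment absorbs any remainder, and a short chain is a single segment. Windows are independent, so with a suitable constant every segment of full length contains an anchor with probability at least $1-1/(mn)$.

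For each segment, run Algorithm 1 on that segment and its neighbors, with all other labels frozen at their defaults. Keep the labels found on the segment itself. This local optimum agrees with the global optimum on an anchor in each neighboring segment. An anchor has at least $w$ variables, so it separates the chain. By uniqueness, the two optima agree on the segment.

Each local problem has $2^{O(L/\sigma)}\Lambda^2$ variables and satisfies (2) with constant $O(L)$. Theorem 2 gives the running time. □

### 3.5 Continuous Labels

The factor $n$ in Theorem 2 comes from handling arbitrary data terms. Without them, the label space can be infinite.

**Theorem 5** *Let $X_i=[0,1]^d$ and $u_i=0$. Let $F$ be continuous and satisfy (2), and let the noise be as in Section 2. For any $\eta>0$, we can find a point of energy at most $E^*+\eta$ in $O(mk^{w+1}\log(2+mL/\eta))$ expected time.*

*Proof:* For $h=1,\frac12,\frac14,\dots$ we keep a list of dyadic boxes of side $h$ for each clique, starting with the whole cube. Put $t=mdLh^2/8$. We run message passing over the corners of the listed boxes, and obtain a least energy $\hat E$. We keep a box if one of its corners occurs in a listed labeling of energy at most $\hat E+t$, and we split the boxes that are kept. Once $t\le\eta$, we return the best labeling.

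Fix a nested sequence of dyadic boxes in $[0,1]^{md}$ that contain an optimum $x^*$. Choose a random corner of the current box so that its mean is $x^*$. By (2), its expected energy is at most $E^*+t$. So some corner has at most this energy. By induction, the projections of the box are always kept, and $\hat E\le E^*+t$.

Every kept box therefore has a corner that extends to a point of energy at most $E^*+2t$. We count such corners for a set of $j\le w+1$ variables. As in Lemma 5, we may take their noise to be uniform on $[0,\sigma]^{jd}$. Let $W_p$ be the set of noise vectors for which the grid point $p$ has such an extension.

The translates $W_p-\sigma p$ lie in a cube of side $2\sigma$. If two of them intersect, the argument for (8) gives $\sigma\|p-p'\|^2\le4t$. So each point lies in $O(k^j)$ translates, and the expected number of such corners is $O(k^j)$.

We keep the values in use for each coordinate in sorted order, so tuples can be matched by radix sort on their ranks. Each round then takes $O(mk^{w+1})$ expected time. □

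### 3.6 Lower Bounds

**Theorem 6** *Let $m=w+1$, and let the labels be the grid $\{1/N,\dots,1\}^d$, with $n=N^d$. Consider an algorithm that accesses $F$ only by evaluating it. Suppose that, for every $F$ satisfying (2), it finds the optimum with probability at least $2/3$. Then for some such $F$ it makes $\Omega(\min(n,k)^{w+1})$ evaluations in expectation, provided $\min(n,k)$ is large enough.*

*Proof:* Take $u_i=0$, and define $\rho$ by $L\rho^2/2=21md\sigma$. For each labeling $z$, the function

$$F_z(x)=\min\{0,\tfrac L2(\|x-z\|^2-\rho^2)\}$$

satisfies (2) and vanishes outside the open ball of radius $\rho$ around $z$. By Markov's inequality, $\|b\|_1\le20md\sigma$ with probability at least $0.95$. In that case the optimum lies in this ball.

Choose $z$ uniformly from a subgrid of $M\ge(2\rho+1/N)^{-md}$ labelings whose balls are disjoint. Note that $M=\Omega(\min(n,k)^{w+1})$. Suppose the algorithm makes $Q$ evaluations on average, and stop it after $10Q$. It still outputs a point of the correct ball with probability more than $1/2$. Every answer is zero until that ball is hit, so this probability is at most $(10Q+1)/M$. □

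Thus the term $k^{w+1}$ in Theorem 2 has the optimal exponent in $L/\sigma$. The bound $n^{w+1}$ returns when $\sigma/L$ is of order $N^{-2}$.

Some noise is needed for pairwise models as well. Any pairwise model with $0/1$ tables, with its labels placed on the grid, satisfies (2) with $g=0$ and $L=2mN^2$. If $\sigma=1/(20md)$, then with probability at least $0.95$ the perturbed optimum is also optimal without the noise. An expected running time of $f(w)(mnL/\sigma)^{o(w)}$ would therefore let us find cliques of size $w+1$ in time $f'(w)n^{o(w)}$. By the reduction in [7], this contradicts the randomized exponential time hypothesis.

## 4 Applications

We describe how the assumptions apply to the three kinds of model studied in [14]. We have not run experiments.

### 4.1 Active Contours

A closed contour is a cycle with $d=w=2$. Rescale each search window to the unit square, and suppose the image term has bounded first and second derivatives. A quadratic term that ties each control point to a position supplied by the user gives the random linear term, provided these positions have independent Gaussian errors.

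For fixed $L/\sigma$, Theorem 2 gives $O((m^2n+m^4)\log(mn))$ expected time, and Theorem 4 gives $mn\log^{O(1)}(mn)$. The standard method takes $O(mn^3)$ time. Holding $L/\sigma$ fixed corresponds to sampling the same windows more finely. Enlarging the windows can increase it.

### 4.2 Point Pattern Matching

Here the labels are the $n$ target points, which need not lie on a grid. The robust elasticity potential $\min\{(\|x_i-x_j\|-r_{ij})^2,\theta\}$ is not smooth. It nevertheless satisfies (2), because $-\|x_i-x_j\|$ is concave.

For a fixed template, fixed $L/\sigma$ and polynomially separated targets, Theorem 2 gives $O(n\log n)$ expected time. This holds even if every pair of template points is connected, where exhaustive search takes $n^m$ time. In this application the linear term has to be added to the objective. The result is exact for the perturbed objective and within $\|b\|_1$ of the original optimum.

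### 4.3 Denoising

Suppose we observe $y_i=a_i+\xi_i$, where the signal $a$ is arbitrary and the $\xi_i$ are independent $N(0,\nu^2I)$. Up to a constant, the data term $\|x_i-y_i\|^2/(2\nu^2)$ has the form required in (1), with $b_i=-\xi_i/\nu^2$ and $\sigma=1/\nu$.

Our bounds then apply to the unmodified MAP problem, for any prior of bounded tree-width that satisfies (2) with $L\ge\sigma$. They do not cover text denoising, where the labels have no low-dimensional geometry.

## 5 Conclusion

For semiconcave potentials on low-dimensional labels, a random linear term in the data removes the tree-width from the exponent of $n$. The tree-width instead appears in the exponent of $k$, which depends on the noise level and the number of variables. The algorithm achieves this by grouping labels according to their regret and never writing out a complete message.

Our constants are large, and the bounds improve on earlier ones only when $n$ is large compared with the other parameters. We do not know whether the factor $m$ in $k$ is necessary for general graphs of bounded tree-width. It is also open whether Theorem 4 can be made polynomial in $L/\sigma$.
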